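\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{defin}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}[1]{\mathbb{I}_{#1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{\bf On the Unicity of the Processes behind\\ Time-Varying Quantile-Based Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time-varying copula spectrum does not depend on the stationary approximations used to define it. We ask whether those approximations can themselves be unique. They can: under arbitrarily fast mixing, the quantile-based Wigner-Ville spectrum and the margins may determine the entire law of an array and of its approximations. We also find a sharp threshold. Unicity is impossible when the information that $n$ past values carry about the present is bounded in $n$, and possible when it diverges arbitrarily slowly.

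\medskip\noindent
{\bf Keywords}: Copula-based spectrum, Local stationarity, Marginal problem, Mixing, Mutual information, Wigner-Ville spectrum.
\end{abstract}

\section{Introduction}

A spectrum is a summary, and spectral analysts have always asked how much that summary loses. The Wigner distribution of a deterministic signal loses only a constant phase. The classical spectrum of a stationary process loses everything beyond second moments. The quantile-based spectra of Dette et al.~(2015) and Kley et al.~(2016) were designed to retain more, namely the copulas of all pairs of observations.

In the locally stationary theory of Birr et al.~(2017), the spectrum at rescaled time $u$ is that of a stationary process $X_u$ approximating the observed array. Birr et al.~(2016) pointed out that this definition involves a choice. They compared the spectrum with a Wigner-Ville spectrum of indicators, and concluded that the choice does not affect it. But is there always a choice? Can the spectrum determine the approximating processes themselves? Can the quantile-based Wigner-Ville spectrum be inverted, as the Wigner distribution can?

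Since only pairs enter these spectra, one would expect a negative answer for every mixing process. We show that this expectation is wrong, and determine how weak the dependence must be for it to become right. All margins are continuous. For a stationary process, write
\[
I_n:=I(X_0;X_{-1},\ldots,X_{-n}),\qquad I_\infty:=\lim_{n\to\infty}I_n,
\]
where $I$ denotes mutual information.
\begin{enumerate}
\item[(i)] Every array that is locally strictly stationary of all orders can be modified so that its approximating processes become unique, and its law is determined by its margins and its Wigner-Ville spectrum. The modification leaves the indicator series at any given finite set of quantile levels untouched, and essentially preserves mixing rates (Proposition~\ref{P1}).
\item[(ii)] Unicity is thus compatible with $\psi$-mixing at any rate. It is never compatible with finite dependence (Proposition~\ref{P3}).
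\item[(iii)] If $I_\infty<\infty$, as in the usual ARMA and GARCH models, unicity fails completely. The same copula spectrum, at all quantile levels simultaneously, is produced by a process whose present is a function of its past (Proposition~\ref{P4}). On the other hand, unicity can hold with $I_n\to\infty$ as slowly as desired (Proposition~\ref{P2}).
\end{enumerate}

The paper is organized as follows. Section~2 discusses processes that are determined by their bivariate distributions, and Section~3 relates them to quantile-based spectra. Section~4 contains the unicity results and Section~5 their converses. The consequences for locally stationary arrays are collected in a final corollary.

\section{Processes determined by their bivariate distributions}

\begin{defin}
Two processes $\{X_t\}$ and $\{X'_t\}$, $t\in\Z$, are \emph{twins} if $(X_r,X_s)$ and $(X'_r,X'_s)$ have the same distribution for all $r,s$. A process is \emph{rigid} if all its twins, stationary or not, have the same law.
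\end{defin}

Most earlier work concerns twins of particular processes. Stationary twins of i.i.d.\ sequences were constructed by Robertson and Womack~(1985) and Bradley~(1989), among others, and they may have zero entropy (Flaminio 1993; Baake and Grimm 2009). Courbage and Hamdan~(1998) showed that ergodic Markov chains are not determined by their bivariate laws.

In the other direction, the stationary solution of $X_{t+1}=2X_t \bmod 1$ with uniform margins is obviously rigid. Foia\c{s} and Str\u{a}til\u{a}~(1968) found singular spectral measures that force an ergodic process to be Gaussian. Neither kind of example is strongly mixing, and we know of no earlier nondegenerate rigid process that is.

Our rigid processes consist of layers, $\xi_t=(\xi^0_t,\xi^1_t,\ldots)$. Each layer takes values in the countable set $\mathbb S$ of finite integer sequences. A \emph{pattern} is a finite set $E$ of triples $(s,i,v)$ with $s\le0$, $i\ge0$, $v\in\mathbb S$. It defines the events
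\[
E(t):=\{\xi^i_{t+s}=v\ \text{ for all }(s,i,v)\in E\},\qquad t\in\Z .
\]
Its \emph{depth} is the largest $|s|$ involved. Call $E$ \emph{additive} if there are finitely many integer-valued functions $f_d$, with all $f_d(\xi_t)$ square integrable, such that
\begin{equation}\label{add}
L_E(t):=\sum_d f_d(\xi_{t-d})=\I{E(t)}\quad\text{a.s., for all }t.
\end{equation}

The next lemma uses the fact that $N(N-1)\ge0$ for integers $N$. This device is familiar from realizability theory (Kuna et al.~2007). Encoding a product by a quadratic penalty goes back to Rosenberg~(1975).

\begin{lemma}\label{L1}
If every pattern is additive, then $\{\xi_t\}$ is rigid.
\end{lemma}

\begin{proof}
We show by induction on $|E|$ that (\ref{add}) also holds for any twin. The empty pattern is trivial. Otherwise, write $E=E'\cup E''$ with $|E''|=1$ and $|E'|=|E|-1$, and put
\[
N:=L_{E'}(t)+\I{E''(t)}-2L_E(t).
\]
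For the original process, $N\in\{0,1\}$, so $\E N(N-1)=0$. Since $N$ is a finite sum of square integrable functions of single observations, this expectation has the same value for the twin. Hence $N\in\{0,1\}$ a.s.\ for the twin as well. By induction $L_{E'}(t)=\I{E'(t)}$, and this forces the integer $L_E(t)$ to equal $\I{E'(t)}\I{E''(t)}$.

It follows that $\PP(E(t))=\E L_E(t)$ is the same for all twins. These probabilities determine the law.
\end{proof}

From now on, fix a list $E_1,E_2,\ldots$ of all nonempty patterns, with repetitions allowed, such that $E_j$ involves only layers $i<j$. The role of layer $j$ will be to make $E_j$ additive.

\section{Copula spectra and approximating processes}

\begin{defin}[Birr et al.~2017]
An array $\{X_{t,T}\}$ is \emph{locally strictly stationary}, with strictly stationary \emph{approximating processes} $X_u$, $u\in(0,1)$, if for some $L$, all $u$ and $T$, and all $1\le r,s\le T$,
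\begin{equation}\label{lss}
\|F_{r,s;T}-G^u_{r,s}\|_\infty\le L\big(\max(|r/T-u|,|s/T-u|)+1/T\big).
\end{equation}
Here $F_{r,s;T}$ and $G^u_{r,s}$ are the distribution functions of $(X_{r,T},X_{s,T})$ and $(X_u(r),X_u(s))$.
\end{defin}

For a process with marginal distribution functions $F_t$, put
\[
\gamma_{r,s}(\tau_1,\tau_2):=\Cov\big(\I{\{X_r\le F_r^{-1}(\tau_1)\}},\I{\{X_s\le F_s^{-1}(\tau_2)\}}\big).
\]
Write $\gamma^u$ for this kernel when the process is $X_u$, and $\gamma^T$ when it is the $T$th row of the array. The time-varying copula spectral density and the Wigner-Ville spectrum are
\[
\mathfrak f^u(\omega,\cdot,\cdot)=\frac1{2\pi}\sum_{\ell\in\Z}\gamma^u_{\ell,0}\,e^{-i\ell\omega},\qquad
\mathfrak W_{t,T}(\omega,\cdot,\cdot)=\frac1{2\pi}\sum_{\ell\in\Z}\gamma^T_{\lfloor t+\ell/2\rfloor,\lfloor t-\ell/2\rfloor}\,e^{-i\ell\omega}.
\]
Of the following assumptions, the first two are those of Birr et al.~(2016). The third is local strict stationarity of all orders.
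\begin{description}
\item[(A)] The series defining $\mathfrak W_{t,T}$ converges absolutely, with a bound independent of $t,T,\tau_1,\tau_2$.
\item[(C)] Every $X_{t,T}$ has a continuous distribution function.
\item[(L)] For each $p$ there is $L_p<\infty$ such that, for all $u$, $T$ and $t_1,\ldots,t_p\in\Z$,
\[
\|F_{t_1,\ldots,t_p;T}-G^u_{t_1,\ldots,t_p}\|_\infty\le L_p\big(\max_i|t_i/T-u|+1/T\big).
\]
\end{description}
Assumption (L) holds, with $L_p=pL$, if the processes can be coupled so that $\I{\{X_{t,T}\le x\}}$ and $\I{\{X_u(t)\le x\}}$ differ with probability at most $L(|t/T-u|+1/T)$ for all $t$ and $x$. An example is
\begin{equation}\label{ma}
X_{t,T}=\epsilon_t+\vartheta(t/T)\epsilon_{t-1},
\end{equation}
with Gaussian white noise $\epsilon_t$ and a Lipschitz function $\vartheta$ on $\mathbb R$.

Take $r=\lfloor uT\rfloor$ and $s=r-\ell$ in (\ref{lss}), and let $T\to\infty$. This shows that the array determines the bivariate laws of $X_u$, whose margins are continuous under (C). Conversely, (\ref{lss}) involves nothing else about $X_u$. Hence \emph{the admissible choices for $X_u$ are exactly its stationary twins}.

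Moreover, $(t,\ell)\mapsto(\lfloor t+\ell/2\rfloor,\lfloor t-\ell/2\rfloor)$ is a bijection of $\Z^2$. Under (A) and (C), therefore, \emph{a row is rigid if and only if its margins and its Wigner-Ville spectrum determine its law}.

\section{Unicity of the approximating processes}

Recall that the mixing coefficients $\alpha(n)$ and $\psi(n)$ are the suprema of
\[
|\PP(A\cap B)-\PP(A)\PP(B)|\quad\text{and}\quad \Big|\frac{\PP(A\cap B)}{\PP(A)\PP(B)}-1\Big|
\]
over $t\in\Z$ and non-null events $A\in\sigma(X_s,s\le t)$, $B\in\sigma(X_s,s\ge t+n)$.

The construction below hides redundancy in a small modification of the process, in the spirit of Ornstein and Weiss~(1975). It does so by additive secret sharing, with a discrete form of the Laplace noise of Dwork et al.~(2006).

\begin{prop}\label{P1}
Let $\{X_{t,T}\}$ satisfy {\bf (C)} and {\bf (L)}. Let $\mathcal T\subset(0,1)$ be finite, and let $(a_n)$ be any positive sequence. On an extended probability space there is a locally strictly stationary array $\{\tilde X_{t,T}\}$ satisfying {\bf (C)}, with approximating processes $\tilde X_u$, such that the following hold for every row and every approximating process:
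\begin{enumerate}
\item[(a)] the indicator series at the quantile levels $\tau\in\mathcal T$ are a.s.\ unchanged;
\item[(b)] the new process is rigid;
\item[(c)] its mixing coefficients satisfy, for $n\ge2$,
\[
\tilde\alpha(n)\le\alpha(\lceil n/2\rceil)+a_n,\qquad 1+\tilde\psi(n)\le(1+a_n)\big(1+\psi(\lceil n/2\rceil)\big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
We apply one and the same random, time-invariant transformation to each row and to each $X_u$. Denote its input by $\{X_t\}$.

\emph{Construction.} Let $\xi^0_t:=\#\{\tau\in\mathcal T:\tau<F_t(X_t)\}$. For $j\ge1$, choose an integer $w=w_j\ge2$ at least as large as the depth of $E_j$, and put $W_j:=w_1+\cdots+w_j$, $W_0:=0$. Let $R^j_{t,d}$, $t\in\Z$, $1\le d\le w$, be new independent variables with
\[
\PP(R^j_{t,d}=z)\propto e^{-\lambda_j|z|},\qquad z\in\Z,
\]
where $\lambda_j\in(0,1]$ is chosen below. Set $R^j_{t,0}:=\I{E_j(t)}$ and $R^j_{t,w+1}:=0$. Define $\xi^j_s=(\xi_s^{j,0},\ldots,\xi_s^{j,w})$ by
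\[
\xi^{j,d}_{t-d}:=R^j_{t,d}-R^j_{t,d+1},\qquad 0\le d\le w .
\]
We call these $w+1$ numbers the \emph{shares} of $t$. They are located at times $t-w,\ldots,t$ and sum to $\I{E_j(t)}$, so $\{\xi_t\}$ is rigid by Lemma~\ref{L1}. Layers $0,\ldots,j$ at time $s$ depend only on inputs and noise variables whose time index is within $W_j$ of $s$.

The variables $\xi_t^{j,w_j}$, $j\ge1$, are independent, and each has atoms of mass at most $1/2$. Hence $\xi_t$ has no atoms. Put $\tilde X_t:=\xi^0_t+\Phi(\xi^1_t,\xi^2_t,\ldots)$, with $\Phi$ a fixed Borel injection into $(0,1)$. Then (C), (a) and (b) hold.

\emph{Omitting a share.} Subtracting one from $R^j_{t,0},\ldots,R^j_{t,d_0}$ changes only the share with index $d_0$. This gives the first of the following facts. The second is immediate from the definition.
\begin{enumerate}
\item[(S1)] The conditional laws of any proper subset of the shares of $t$, for the two values of $\I{E_j(t)}$, are within a factor $e^{\pm\lambda_jw}$ of each other.
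\item[(S2)] If $\I{E_j(t)}$ is replaced by $0$, the shares on the two sides of an omitted share are independent.
\end{enumerate}
Put $\varepsilon_j:=2\lambda_jw_j(w_j+1)$. We take $\lambda_j$ so small that $\varepsilon_j\le2^{-j}$, and impose two further smallness conditions below.

\emph{Mixing.} By time invariance, it suffices to consider the past $\{s\le0\}$ and the future $\{s\ge n\}$, $n\ge2$. Condition on the whole of layers $0,\ldots,j-1$. If $[t-w,t]$ lies in the past, the law of the shares of $t$ depends only on the earlier layers in the past. The same holds for the future. At most $2w$ other intervals $[t-w,t]$ meet the past or the future, and each of them contains a time in the gap. For those, replace $\I{E_j(t)}$ by $0$.

By (S1) and (S2), the conditional law of layer $j$ on the past and the future is then within a factor $e^{\pm\varepsilon_j}$ of a product of two kernels. One kernel depends only on the earlier layers in the past, and the other only on those in the future.

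Let $J$ be the largest index with $4W_J\le n$, and let $\sigma:=\sum_{j>J}\varepsilon_j$. Use the product kernels for all $j>J$, and call the resulting law of past and future $\PP^*$. The true law is within a factor $e^{\pm\sigma}$ of $\PP^*$: this holds for events involving finitely many layers, and extends by a monotone class argument.

Under $\PP^*$, the past and the future are obtained by independent randomizations from $\{X_s,s\le W_J\}$ and $\{X_s,s\ge n-W_J\}$. Their dependence coefficients are thus at most $\alpha(\lceil n/2\rceil)$ and $\psi(\lceil n/2\rceil)$. Consequently,
\[
\tilde\alpha(n)\le\alpha(\lceil n/2\rceil)+3(e^\sigma-1),\qquad 1+\tilde\psi(n)\le e^{3\sigma}\big(1+\psi(\lceil n/2\rceil)\big).
\]
We obtain (c) by requiring $3\varepsilon_j\le2^{-j}\min_{n<4W_j}\log(1+a_n)$.

\emph{Local stationarity.} For $p$-variate laws with continuous margins, the uniform distance between the copulas is at most $p+1$ times that between the distribution functions. By (L), there are thus increasing constants $K_p$ with the following property. If $g$ is a function of $\xi^0_{t_1},\ldots,\xi^0_{t_p}$, its expectations under the $T$th row and under $X_u$ differ by at most
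\[
K_p\|g\|_\infty\big(\max_i|t_i/T-u|+1/T\big).
\]

Fix $r,s$ and an event determined by $(\xi_r,\xi_s)$. Let $g$ be its conditional probability given layer $0$. Since $w_j\ge2$, two times never carry all the shares of any $t$. By (S1), the conditional law of $(\xi^j_r,\xi^j_s)$ given the earlier layers is within a factor $e^{\pm\varepsilon_j}$ of a fixed law. Define $g_J$ like $g$, but with independent draws from these fixed laws for all $j>J$.

Then $g_J\to g$ uniformly, and $\|g_J-g_{J-1}\|_\infty\le e^{\varepsilon_J}-1\le2\varepsilon_J$. Also, $g_J$ involves only the at most $4W_J+2$ times within $W_J$ of $r$ or $s$. Hence (\ref{lss}) holds for the new array with the constant
\[
K_2+\sum_{J\ge1}2\varepsilon_JK_{4W_J+2}(1+W_J),
\]
which is finite if the $\lambda_j$ are small enough.
\end{proof}

A different way of distributing the shares gives rigid processes whose finite-dimensional distributions are all absolutely continuous, and whose information grows as slowly as we please.

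\begin{prop}\label{P2}
Let $\varepsilon>0$, and let $(b_n)$ be positive with $b_n\to\infty$. There is a rigid, stationary and ergodic process with uniform margins such that
\[
I_n\le b_n\ \text{ for all }n\ge1\qquad\text{and}\qquad\sum_{\ell\ne0}\|\gamma_{\ell,0}\|_\infty\le\varepsilon .
\]
In particular, its copula spectrum is uniformly within $\varepsilon$ of that of an i.i.d.\ sequence.
\end{prop}

\begin{proof}
Let layer $0$ be constant. For $j\ge1$, take $w=w_j\ge2$ at least as large as the depth of $E_j$, put $N=N_j:=w+1$, and define $W_j$ as before. Let $Z^j_t$ and $\Delta^j_t$ be new independent variables, uniform on $\{1,\ldots,M_j\}$ and $\{0,\ldots,w\}$ respectively. Set
\[
\xi^j_s:=(Z^j_s,\xi^{j,0}_s,\ldots,\xi^{j,w}_s),\qquad \xi^{j,d}_{t-d}:=\I{\{\Delta^j_t=d\}}\big(1+\I{E_j(t)}\big).
\]
Thus each $t$ leaves one \emph{mark}, at time $t-\Delta^j_t$, and that mark carries the bit $\I{E_j(t)}$. Equation (\ref{add}) holds with $f_d=\I{\{\xi^{j,d}=2\}}$, so $\{\xi_t\}$ is rigid. As a time-invariant function of an i.i.d.\ sequence, it is stationary and ergodic.

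\emph{Information.} Let $D_n$ be the Kullback-Leibler divergence of the law of $(\xi_1,\ldots,\xi_n)$ from the product of its margins. It is at most the divergence from any other product law. We use the law under which the $Z^j_s$ are uniform, each slot $(s,d)$ of layer $j$ is marked with probability $1/N_j$, and each mark carries a Bernoulli bit of mean $\PP(E_j(0))$, all independently. By the chain rule, the divergence is a sum over layers, each conditioned on the earlier layers at times $1,\ldots,n$. The $Z^j_s$ contribute nothing.

Consider the marks of layer $j$. An index $t$ with $l$ of its slots in $\{1,\ldots,n\}$ contributes at most
\[
\frac lN\log\big((1-1/N)^{-(l-1)}\big)\le\frac{2l^2}{N^2},
\]
because $1-l/N\le(1-1/N)^l$. The values of $l$ sum to $nN$ and do not exceed $\min(n,N)$. So the marks contribute at most $2n\min(1,n/N)$.

Next consider the bits. There is an integer $r_j$, not depending on $w_j$, such that $E_j(t)$ and the earlier layers at time $t$ depend only on noise within $r_j/2$ of $t$. Among the indices $t$ whose mark falls in $\{1,\ldots,n\}$, call $t$ \emph{crowded} if it is within $r_j$ of that window or of another such index.

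Given the marks, each bit contributes its mutual information with the preceding bits and with the earlier layers in the window. This is at most $\log2$, and it vanishes unless $t$ is crowded. The expected number of marks in the window is $n$. The expected number of crowded indices is at most
\[
(n+2r_j)\frac nN+n\cdot2r_j\frac nN\le(1+4r_j)\frac{n^2}N .
\]
Hence $D_n\le n\sum_j\min(3,C_jn/N_j)$, where $C_j:=3+4r_j$. Since $D_{2n}=I_1+\cdots+I_{2n-1}\ge nI_n$,
\[
I_n\le\sum_j\min(6,\,4C_jn/N_j).
\]
Choose $n_j$ such that $b_n\ge12j$ for $n\ge n_j$. Then choose the $N_j$, successively, such that $4C_jn_j/N_j\le2^{-j-1}\min_nb_n$. The terms with $n_j\le n$ sum to at most $b_n/2$, and so do the others.

\emph{Spectrum.} Take $M_j\ge2$, and order the values of $\xi_t$ lexicographically, with coordinates in the order written above. Let $X_t$ be the corresponding distribution function evaluated at $\xi_t$. The law of $\xi_t$ has no atoms, so $X_t$ is uniform and a.s.\ determines $\xi_t$.

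The coordinates up to and including $Z^j_t$ locate $X_t$ in a partition of $[0,1]$ into intervals of length at most $1/M_j$. At two times more than $2W_{j-1}$ apart, these coordinates are independent. For $|\ell|>2W_{j-1}$, the function $\gamma_{\ell,0}$ therefore vanishes on the corresponding grid. It is $1$-Lipschitz in each argument, so $\|\gamma_{\ell,0}\|_\infty\le2/M_j$. Thus
\[
\sum_{\ell\neq0}\|\gamma_{\ell,0}\|_\infty\le\sum_j8w_j/M_j,
\]
which is at most $\varepsilon$ for large enough $M_j$.
\end{proof}

\section{Non-unicity under finite dependence or finite information}

Neither of the two propositions can be pushed further. We first show that the $a_n$ in Proposition~\ref{P1} cannot be allowed to vanish.

\begin{prop}\label{P3}
Every stationary $m$-dependent process with continuous margins has a stationary twin with a different law.
\end{prop}

\begin{proof}
Let $\mu$ be the law of the process. Put $Z_t:=2F_0(X_t)-1$, $M:=2m+1$ and
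\[
d\nu_N:=\prod_{|j|\le N}\Big(1+\prod_{l=0}^3Z_{(4j+l)M}\Big)\,d\mu .
\]
A product has $\mu$-expectation zero if it contains a factor $Z_t$ with $t$ farther than $m$ from all other times involved. Also, each time is within $m$ of exactly one multiple of $M$. Expanding the density, we see that $\nu_N$ is a probability measure, that it is a twin of $\mu$, and that each of its finite-dimensional distributions is eventually constant in $N$.

The limit $\nu$ is a twin of $\mu$ and is invariant under the shift by $4M$. The same expansion shows that $\E_\nu\prod_{l=0}^3Z_{t+lM}$ equals $(\E_\mu Z_0Z_d)^4$ if $t\equiv d\pmod{4M}$ with $|d|\le m$, and zero otherwise. The average of the $4M$ shifts of $\nu$ is therefore a stationary twin under which this moment is positive. Under $\mu$ it is zero.
\end{proof}

Next, the sequence $(b_n)$ in Proposition~\ref{P2} cannot be bounded.

\begin{prop}\label{P4}
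Let $X$ be stationary, with continuous margins and $I_\infty<\infty$. Then $X$ has a stationary twin $X'$ of zero Kolmogorov-Sinai entropy, which can be taken ergodic if $X$ is ergodic. In particular, $X'_0$ is a.s.\ a function of $X'_{-1},X'_{-2},\ldots$, and the laws of $X$ and $X'$ differ.
\end{prop}

The assumption holds whenever $X_0$ has a uniformly bounded conditional density given the past and $\E\log(1+X_0^2)<\infty$. To see this, compare that density with a Cauchy density. Causal ARMA and GARCH processes with a bounded innovation density and a logarithmic moment are thus covered, including the Cauchy autoregressions of Birr et al.~(2017). So are all Gaussian processes with positive one-step prediction error.

The idea of the proof is to split time into $m$ interleaved groups, and to replace each group by $k$ conditionally independent copies. Such copies are a standard tool in information theory (Zhang and Yeung 1998). At each time we then retain only the unordered collection of the $k$ values. This suffices to reproduce all bivariate laws between groups exactly. When $I_\infty<\infty$, it also reveals almost nothing about any discretized copy, and the remaining randomness can be shared among the groups.

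\subsection*{Preliminaries}

We use standard facts on entropy, for which see Gray~(2011) and Downarowicz~(2011). We may assume that $X$ takes values in $[0,1]$. Until the last step, $X$ is ergodic with an arbitrary marginal law $\pi$, and $D:=I_\infty<\infty$.

Processes considered together are jointly stationary, and the $\sigma$-fields $\cG,\cZ,\mathcal W$ below are mapped onto themselves by the shift. For a finite-valued process $x$, let $h(x|\cG):=H(x_0|x_{<0},\cG)$. Pinsker's formula states that
\[
h(x,y|\cG)=h(x|\cG)+h(y|x,\cG).
\]

Let $a$ be a $[0,1]^d$-valued process all of whose coordinates have law $\pi$. For a finite Borel partition $P$ of $[0,1]$, let $Pa$ be the process of coordinatewise cell labels, and let $H(P)$ be the entropy of $P$ under $\pi$. Put
\begin{equation}\label{Ddef}
D(a|\cG):=\E\,\KL\big(\mathcal L(a_0|a_{<0},\cG)\,\|\,\pi^{\otimes d}\big)=\sup_P\big\{dH(P)-h(Pa|\cG)\big\}.
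\end{equation}
The expression in braces is the same divergence for the discretized process. It therefore increases to $D(a|\cG)$ along any refining sequence of partitions that generates the Borel sets. Thus $D(X)=D$, the quantity $D(a|\cG)$ increases with $\cG$, and Pinsker's formula gives
\begin{equation}\label{chain}
D(a,b|\cG)=D(a|\cG)+D(b|a,\cG).
\end{equation}
Let $D_n:=\KL(\mathcal L(X_1,\ldots,X_n)\|\pi^{\otimes n})=I_1+\cdots+I_{n-1}$. Then
\[
0\le\delta_n:=nD-D_n=o(n).
\]

To keep track of ergodicity, call $a$ \emph{regular over} $\cG$ if $\bigcap_N\sigma(\cG,a_{\le-N})=\cG$, modulo null sets. We need three facts.
\begin{enumerate}
\item[(R1)] The process $a$ is regular over $\cZ^+:=\bigcap_N\sigma(\cZ,a_{\le-N})$, and $D(a|\cZ^+)=D(a|\cZ)$. Indeed, $\sigma(\cZ^+,a_{\le-N})=\sigma(\cZ,a_{\le-N})$.
\item[(R2)] If $a$ is regular over $\cG$, every invariant event of $\sigma(\cG,a)$ lies in $\cG$. To see this, approximate it by an event of $\sigma(\cG,a_{\le N})$ and shift.
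\item[(R3)] If $a$ is regular over $\cG\subset\mathcal W$, and independent of $\mathcal W$ given $\cG$, then $a$ is regular over $\mathcal W$. Indeed, $\E(f(a)|\mathcal W,a_{\le-N})=\E(f(a)|\cG,a_{\le-N})\to\E(f(a)|\cG)$ for bounded $f$.
\end{enumerate}

\subsection*{Unordered copies}

Given integers $m,n,k$, define the \emph{groups} $a_i=\{a_{i,j},j\in\Z\}$, $1\le i\le m$, by
\[
a_{i,j}:=(X_{(jm+i-1)n+1},\ldots,X_{(jm+i)n}).
\]
Stationarity and invariance now refer to the shift in $j$.

For $i=1,\ldots,m$ in turn, replace $a_i$ by $A_i=(a_i^1,\ldots,a_i^k)$ as follows. Put
\[
Z_i:=(A_1,\ldots,A_{i-1},a_{i+1},\ldots,a_m),\qquad \cZ_i^+:=\bigcap_N\sigma(Z_i,a_{i,\le-N}).
\]
Let $a_i^1:=a_i$, and let $a_i^1,\ldots,a_i^k$ be i.i.d.\ given $\cZ_i^+$. Write $B:=(A_1,\ldots,A_m)$. By a \emph{relabelling} we mean a permutation of the copies within one group.

\begin{lemma}\label{L2}
Relabellings preserve the law of $B$ and, almost surely, each invariant event of $B$. Moreover, $D(B)<\infty$ and $D(A_i)\le kD_n+mk^m\delta_n$.
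\end{lemma}

\begin{proof}
We argue by induction over the steps. The law after step $i$ is symmetric in the new copies. A relabelling of an earlier group preserves the law of $(Z_i,a_i)$, fixes $a_i$, and maps $\cZ_i^+$ onto itself. Hence it fixes $\mathcal L(a_i|\cZ_i^+)$ and preserves the new law.

By (R1)--(R3), an invariant event of $(Z_i,A_i)$ lies in $\cZ_i^+$. It can therefore be written a.s.\ as $\{(Z_i,a_i^c)\in J\}$, with the same $J$ for every $c$, and is unchanged by relabellings of group $i$. It is also an invariant event of $(Z_i,a_i)$, so the induction hypothesis covers the earlier groups.

For a collection of $p$ copies of groups, define its \emph{excess} as its $D$-value minus $pD_n$. By (\ref{chain}), the excess is nonnegative and increases with the collection. Initially it equals $mnD-mD_n=m\delta_n$. By (\ref{chain}) and (R1),
\[
D(Z_i,A_i)\le D(Z_i)+D(A_i|\cZ_i^+)=D(Z_i)+kD(a_i|Z_i).
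\]
So each step multiplies the excess by at most $k$. The excess of $B$, and hence that of $A_i$, is at most $mk^m\delta_n$.
\end{proof}

Let $Y_i$ record, at each time belonging to group $i$, the multiset of the $k$ values of the copies. Put $\cY_i:=\bigcap_N\sigma(Y_i,A_{i,\le-N})$. Relabellings map $\cY_i$ onto itself, and $a_i$ is regular over $\cY_i$.

Although $Y_i$ reveals real numbers exactly, it says little about which of them belong to the same copy. The next lemma makes this precise.

\begin{lemma}\label{L3}
Fix $P$, $m$ and $\varepsilon>0$. There is a $k$ such that, for all large $n$ and all $i$,
\[
I(Pa_{i,0};\,Pa_{i,<0},\cY_i)\le\varepsilon n .
\]
\end{lemma}

\begin{proof}
Drop the index $i$. By (\ref{Ddef}), there is a partition $Q$ refining $P$ with $H(Q)-h(QX)\ge D-\varepsilon/4$. Choose $k$ with $|Q|\log(k+1)\le\varepsilon k/4$. Let $R$ be any finite partition refining $Q$.

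At a single time, let $x$ be the $k$-tuple of $R$-labels and $y$ its multiset. Write $Qx$ and $Qy$ for their coarsenings. Let $k_C$ be the number of copies in the cell $C$, and for $C\in R$ let $\hat C$ be the cell of $Q$ containing it. Given $Qx$ and $y$, there are
\[
N(y):=\prod_{C\in Q}k_C!\Big/\prod_{C\in R}k_C!
\]
possible values of $x$, so $H(x|Qx,y)\le\E\log N(y)$. For given $Qy$, the multinomial weights $N(y)\prod_{C\in R}(\pi(C)/\pi(\hat C))^{k_C}$ sum to one. Gibbs' inequality and $\E k_C=k\pi(C)$ yield
\[
H(y|Qy)\le-\E\log N(y)+k\big(H(R)-H(Q)\big).
\]
Finally, $H(Qy)\le|Q|\log(k+1)$. Summing these three bounds over the $n$ times of a block, we get
\begin{align*}
h(RA)&=h(RY)+h(QA|RY)+h(RA|QA,RY)\\
&\le h(QA|RY)+nk\big(H(R)-H(Q)+\varepsilon/4\big).
\end{align*}
On the other hand, $h(RA)\ge nkH(R)-D(A)$ by (\ref{Ddef}). The terms $H(R)$ cancel, and letting $R$ increase to the Borel $\sigma$-field gives
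\begin{equation}\label{low}
h(QA|Y)\ge nk\big(H(Q)-\varepsilon/4\big)-D(A).
\end{equation}

We may replace $Y$ by $\cY$ in (\ref{low}). Indeed, let the finite-valued process $\Lambda$ record $QA$ and the ranks of the copies at each time, with ties broken by index. Then $\cY\subset\sigma(Y,\Lambda_{<0})$, so $h(\Lambda|\cY)=h(\Lambda|Y)$. Neither term of
\[
h(\Lambda|\,\cdot\,)=h(QA|\,\cdot\,)+h(\Lambda|QA,\,\cdot\,)
\]
can increase on passing from $Y$ to $\cY$. Hence neither changes.

By symmetry and subadditivity, $h(QA|\cY)\le kh(Qa|\cY)$. Lemma~\ref{L2} now gives
\[
h(Qa|\cY)\ge n\big(H(Q)-D-\varepsilon/4\big)-o(n)\ge n\big(h(QX)-\varepsilon/2\big)-o(n).
\]
Since $H(Qa_0)=nh(QX)+o(n)$, the assertion holds for $Q$, and therefore for $P$.
\end{proof}

\subsection*{Removing the entropy}

\begin{lemma}\label{L4}
For every finite partition $P$ and every $\kappa>0$, each weak neighbourhood of the law of $X$ contains the law of a stationary ergodic twin $X''$ with $D(X'')<\infty$ and $h(PX'')<\kappa$.
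\end{lemma}

\begin{proof}
We may assume $h_0:=h(PX)>0$. Choose $m\ge2$ and $0<\eta<h_0/4$ with
\[
2h_0/m+3\eta+4\eta h_0<\kappa .
\]
Apply Lemma~\ref{L3} with $\varepsilon=\eta^2$, and let $n$ be large.

\emph{Step 1: extracting uniform variables.} This step is the leftover hash argument of Impagliazzo et al.~(1989). Fix $i$, and put $x:=Pa_{i,0}$ and $\mathcal S:=\sigma(Pa_{i,<0},\cY_i)$. Let $p(\cdot)$ and $p(\cdot|\mathcal S)$ be the unconditional and conditional probability functions of $x$.

By Lemma~\ref{L3}, the positive part of $\log(p(x|\mathcal S)/p(x))$ has mean at most $\eta^2n+1$. It thus exceeds $\eta n$ with probability at most $2\eta$. By the Shannon-McMillan theorem, $p(x)\le e^{-(h_0-\eta)n}$ with probability at least $1-\eta$. Therefore
\[
\PP\big(p(x|\mathcal S)>e^{-(h_0-2\eta)n}\big)\le3\eta .
\]

Take a prime $q>m$ between $e^{(h_0-3\eta)n}$ and twice that number, and a uniformly random map $\varphi:P^n\to\mathbb F_q$. Let $p^*$ be the restriction of $p(\cdot|\mathcal S)$ to the points of mass at most $e^{-(h_0-2\eta)n}$, and let $|p^*|$ be its total mass. By the Cauchy-Schwarz inequality,
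\[
\E_\varphi\sum_{v\in\mathbb F_q}\big|p^*(\varphi^{-1}v)-|p^*|/q\big|\le\Big(q\sum_zp^*(z)^2\Big)^{1/2}\le(2e^{-\eta n})^{1/2}.
\]
So, for some fixed $\varphi$, the expected total variation distance between $\mathcal L(\varphi(x)|\mathcal S)$ and the uniform law is at most $4\eta$.

Apply a maximal coupling at each $j$, using i.i.d.\ auxiliary variables. We obtain a jointly stationary process $V_i$ such that $V_{i,j}$ is uniform given $(\cY_i,Pa_{i,<j},V_{i,<j})$, and differs from $\varphi(Pa_{i,j})$ with probability at most $4\eta$. In particular, $V_i$ is i.i.d.\ uniform and independent of $\cY_i$. By Fano's inequality,
\begin{equation}\label{fano}
H(x|V_{i,0})=H(x)-\log q+H(V_{i,0}|x)\le n(3\eta+4\eta h_0)+o(n).
\end{equation}

\emph{Step 2: resampling.} Let $S_j=(S^0_j,S^1_j)$ be i.i.d.\ uniform on $\mathbb F_q^2$ and independent of $B$. Put $V'_{i,j}:=S^0_j+iS^1_j$. Given $(B,S)$, draw $a'_1,\ldots,a'_m$ independently, taking $a'_i$ from $\mathcal L(a_i|\cY_i,V_i)$ evaluated at $V_i=V'_i$.

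Then $(V'_i,a'_i)$ has the same law as $(V_i,a_i)$. The processes $V'_i$ are pairwise independent, so for $i\ne l$,
\begin{equation}\label{pair}
\mathcal L(a'_i,a'_l\,|B)=\mathcal L(a_i|\cY_i)\otimes\mathcal L(a_l|\cY_l).
\end{equation}
Write $a'=(a'_1,\ldots,a'_m)$. By (\ref{fano}), for large $n$,
\begin{equation}\label{small}
\frac{h(Pa')}{mn}\le\frac{2\log q+\sum_iH(Pa'_{i,0}|V'_{i,0})}{mn}<\kappa .
\end{equation}

We also have $D(a')<\infty$. Put $Z:=(A_l)_{l\ne i}$. Given $(Z,S)$, the process $a'_i$ is independent of $(a'_l)_{l\ne i}$. Given $A_i$, it is independent of $Z$. Hence, by (\ref{Ddef}), (\ref{chain}) and Pinsker's formula,
\begin{align*}
D(a'_i|a'_1,\ldots,a'_{i-1})&\le D(a'_i|Z,S)\le D(a'_i|Z)+2\log q,\\
D(a'_i|Z)&\le D(a'_i)+D(Z|a'_i)\le D(a_i)+D(Z|A_i)\le D(B).
\end{align*}

\emph{Step 3: the bivariate laws.} Interleave the $a'_i$ into a sequence $\{X'_t\}$. Let $f,g$ be bounded measurable functions, and let the times $r,s$ lie in groups $i\ne l$. Write $X^c_r$ for the value of copy $c$ at time $r$.

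Let $J$ be an invariant event of $(B,a'_i,a'_l)$. By (\ref{pair}), (R2) and (R3), it is an invariant event of $B$. By (\ref{pair}) and Lemma~\ref{L2}, for all $c,c'$,
\[
\E\,\I Jf(X'_r)g(X'_s)=\E\Big[\I J\,\E\big(f(X^c_r)|\cY_i\big)\,\E\big(g(X^{c'}_s)|\cY_l\big)\Big].
\]
Average over $c$ and $c'$. The mean $k^{-1}\sum_cf(X^c_r)$ is a function of $Y_i$, and similarly for $g$. So the conditional expectations disappear:
\[
\E\,\I Jf(X'_r)g(X'_s)=\frac1{k^2}\sum_{c,c'}\E\,\I Jf(X^c_r)g(X^{c'}_s)=\E\,\I Jf(X_r)g(X_s).
\]
The last equality is Lemma~\ref{L2} again. It follows that $f(X'_r)g(X'_s)$ and $f(X_r)g(X_s)$ have a.s.\ the same ergodic average under the shift by $mn$.

The same is true of any bounded function of a single group. Its ergodic average along $a_i$ is $\cY_i$-measurable by (R2), and is therefore shared by the conditional copy $a'_i$.

Now sum over the residues modulo $mn$ and use the ergodicity of $X$. Almost surely, the time average of $f(X'_t)g(X'_{t+\ell})$ equals $\E f(X_0)g(X_\ell)$. Also, for any function $F$ of $w$ consecutive values with $|F|\le1$, the time average of $F$ along $X'$ is a.s.\ within $2w/n$ of $\E F(X)$.

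Shift $X'$ by an independent uniform element of $\{1,\ldots,mn\}$ to make it stationary. By the above, almost every ergodic component is a twin of $X$, and lies in the given neighbourhood if $n$ is large.

Entropy rates are integrals over the ergodic components. So is $D$, by (\ref{Ddef}) and monotone convergence, since the components have marginal law $\pi$. In view of (\ref{small}) and $D(a')<\infty$, some component has all the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P4}]
Let $X$ be ergodic. Let $\mathcal K$ be the weak closure of the set of laws of stationary ergodic twins of $X$ with finite $D$. It is a compact metrizable set of stationary twins.

All its elements have marginal law $\pi$. Approximating indicators in $L^1(\pi)$ by continuous functions shows that the probabilities of Borel rectangles are continuous on $\mathcal K$. The entropy rate of any finite partition $P$ is therefore upper semicontinuous on $\mathcal K$. By Lemma~\ref{L4}, the set where this rate is less than $\kappa$ is open and dense.

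The ergodic laws form a dense $G_\delta$ subset of $\mathcal K$. Baire's theorem thus yields an ergodic twin $X'$ with $h(PX')=0$ for all dyadic $P$. It has zero entropy, and each $PX'_0$, hence $X'_0$ itself, is a function of the past.

If $X$ is not ergodic, consider its ergodic components, each with its own marginal law. By (\ref{Ddef}) and the concavity of $H$, their values of $I_\infty$ have integral at most $D$. Almost every component therefore has a stationary twin of zero entropy. The relation ``$\nu$ is a stationary zero-entropy twin of $\mu$'' is Borel, so such twins can be selected measurably, by the Jankov-von Neumann theorem (Kechris 1995, Theorem~18.1). Their mixture is a stationary twin of $X$ with zero entropy.

Finally, when the margins are continuous, $X'$ has $I_\infty=\infty$. Its law thus differs from that of $X$.
\end{proof}

We can now answer the questions raised in the introduction.

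\begin{corol}
\begin{enumerate}
\item[(a)] Let $\{X_{t,T}\}$ be locally strictly stationary and satisfy {\bf (C)}. Every approximating process that is finitely dependent, or has $I_\infty<\infty$, can be replaced by one with a different law, without changing $L$ or the spectrum. In the second case, the replacement can be taken perfectly predictable from its past.
\item[(b)] For every positive sequence $(a_n)$, there is a locally strictly stationary array satisfying {\bf (A)} and {\bf (C)}, with $\psi(n)\le a_n$ for $n\ge3$ and $\mathfrak f^u$ non-constant in $u$, whose approximating processes are unique in law. Given the margins, $\mathfrak f^u$ determines the law of $X_u$, and the Wigner-Ville spectrum determines the law of every row.
\item[(c)] For every positive sequence $b_n\to\infty$, there is a locally strictly stationary array satisfying {\bf (A)} and {\bf (C)} whose approximating processes are unique in law and have $I_n\le b_n$ for all $n$.
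\end{enumerate}
\end{corol}

\begin{proof}
Part (a) follows from Section~3 and Propositions~\ref{P3} and~\ref{P4}. For (b), we may assume $\sum a_n<\infty$. Apply Proposition~\ref{P1} to (\ref{ma}), with $\vartheta(u)=u$ and $\mathcal T=\{1/2\}$. Assumption (A) follows from the bound on $\tilde\alpha$. The spectrum at the median is that of (\ref{ma}), and so depends on $u$. For (c), let every row be the process of Proposition~\ref{P2}.
\end{proof}

\section*{References}
\small
\begin{description}
\item Baake, M. and Grimm, U. (2009). Kinematic diffraction is insufficient to distinguish order from disorder. \emph{Phys. Rev. B} 79; arXiv:0810.5750.
\item Birr, S., Dette, H., Hallin, M., Kley, T. and Volgushev, S. (2016). On Wigner-Ville spectra and the unicity of time-varying quantile-based spectral densities. arXiv:1611.07253.
\item Birr, S., Volgushev, S., Kley, T., Dette, H. and Hallin, M. (2017). Quantile spectral analysis for locally stationary time series. \emph{J. R. Stat. Soc. B} 79; arXiv:1404.4605.
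\item Bradley, R. C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. \emph{Probab. Theory Related Fields} 81.
\item Courbage, M. and Hamdan, D. (1998). An ergodic Markov chain is not determined by its two-dimensional marginal laws. \emph{Statist. Probab. Lett.} 37.
\item Dette, H., Hallin, M., Kley, T. and Volgushev, S. (2015). Of copulas, quantiles, ranks and spectra: an $L_1$-approach to spectral analysis. \emph{Bernoulli} 21.
\item Downarowicz, T. (2011). \emph{Entropy in Dynamical Systems}. Cambridge University Press.
\item Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{Theory of Cryptography Conference}.
\item Flaminio, L. (1993). Mixing $k$-fold independent processes of zero entropy. \emph{Proc. Amer. Math. Soc.} 118.
\item Foia\c{s}, C. and Str\u{a}til\u{a}, S. (1968). Ensembles de Kronecker dans la th\'eorie ergodique. \emph{C. R. Acad. Sci. Paris} 267.
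\item Gray, R. M. (2011). \emph{Entropy and Information Theory}, 2nd ed. Springer.
\item Impagliazzo, R., Levin, L. and Luby, M. (1989). Pseudo-random generation from one-way functions. \emph{Proc. 21st STOC}.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Kley, T., Volgushev, S., Dette, H. and Hallin, M. (2016). Quantile spectral processes: asymptotic analysis and inference. \emph{Bernoulli} 22.
\item Kuna, T., Lebowitz, J. L. and Speer, E. R. (2007). Realizability of point processes. \emph{J. Stat. Phys.} 129.
\item Ornstein, D. S. and Weiss, B. (1975). Every transformation is bilaterally deterministic. \emph{Israel J. Math.} 21.
\item Robertson, J. B. and Womack, J. M. (1985). A pairwise independent stationary stochastic process. \emph{Statist. Probab. Lett.} 3.
\item Rosenberg, I. G. (1975). Reduction of bivalent maximization to the quadratic case. \emph{Cahiers Centre \'Etudes Rech. Op\'er.} 17.
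\item Zhang, Z. and Yeung, R. W. (1998). On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inform. Theory} 44.
\end{description}

\end{document}
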